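# Online Algorithms for Node-Weighted Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study node-weighted non-uniform buy-at-bulk network design in undirected graphs, in its standard two-cost form, when distinct demand pairs arrive one at a time and must be routed at once. Let $n$ be the number of nodes, $h$ the number of pairs and $D$ the total demand, each demand being at least 1. We give randomized algorithms with the following competitive ratios against an oblivious adversary.

- $O(\log n\log D)$ for the multicommodity problem, in polynomial time.
- $O(\log n\log h)$ for the single-sink problem with arbitrary demands, in polynomial time.
- $O(\log n\log^2h)$ for the multicommodity problem with arbitrary demands, in expected polynomial time.

The second ratio, and the first when $D$ is polynomial in $h$, match the known lower bound for polynomial-time algorithms. That bound assumes $NP\not\subseteq BPP$ and holds for polynomially related $n$ and $h$. Poly-logarithmic ratios were previously known only in quasi-polynomial time, even for one sink and unit demands.

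## 1 Introduction

Buy-at-bulk network design models economies of scale in the purchase of network equipment. Much of that equipment sits at nodes, and node weights make the problem harder, since they can encode set cover. Chekuri, Hajiaghayi, Kortsarz and Salavatipour [10] showed that the node-weighted problem nevertheless has poly-logarithmic approximations. They did so by working in the undirected graph, avoiding the easy but costly reduction to directed graphs.

Networks are usually built before all their traffic is known, and in this online setting the reduction to directed graphs has remained the only tool. It gives a poly-logarithmic ratio only in quasi-polynomial time, and the ratio also grows with the demands [9]. In this paper we remove both defects. In two central cases we obtain the ratio of online set cover itself.

**Online Node-weighted Non-uniform Buy-at-Bulk:** An undirected graph $G=(V,E)$ on $n$ nodes is known in advance. Each node $v$ has a cost $c_v\ge0$ and a length $\ell_v\ge0$. Distinct pairs $s_1t_1,\dots,s_ht_h$ arrive with demands $\delta_i\ge1$; the two nodes of a pair are different and are connected in $G$. When pair $i$ arrives we must fix an $s_i$–$t_i$ path $P_i$. The objective is to minimize
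$$c\Big(\bigcup_i P_i\Big)+\sum_i\delta_i\,\ell(P_i).$$
Neither $h$ nor $D=\sum_i\delta_i$ is known in advance. Following [10], we call this problem online NMC-BB, and online NSS-BB when all $t_i$ equal a root $r$. An algorithm is $\alpha$-competitive if its expected cost on every fixed sequence is at most $\alpha$ times the offline optimum $\mathrm{OPT}$.

Edge weights are handled by subdividing edges. Monotone sub-additive cost functions reduce to this two-cost form, at a constant loss, by making copies of nodes [10, Section 2]. Throughout, $n$ counts the nodes after these reductions.

**Results:** We obtain the following randomized algorithms.

- A polynomial-time $O(\log n\log D)$-competitive algorithm for online NMC-BB (Theorem 3.1).
- A polynomial-time $O(\log n\log h)$-competitive algorithm for online NSS-BB (Theorem 4.1).
- An $O(\log n\cdot\min\{\log D,\log^2h\})$-competitive algorithm for online NMC-BB that runs in expected polynomial time (Theorem 5.1).

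Unless $NP\subseteq BPP$, and for polynomially related $n$ and $h$, this determines the best polynomial-time ratio up to a constant for one sink, and for many sinks with polynomial demands (Corollary 4.2). As far as we know, poly-logarithmic ratios independent of the demands are new even for edge weights.

**Remark:** For many sinks and unrestricted demands, a factor $\log h$ remains between our bound and the lower bound; we do not close this gap. Distinctness of the pairs is used only through $h\le n^2$. If pairs may repeat, the bounds hold with $n+h$ in place of $n$: whenever $h$ exceeds $n^2$, square $n$ by adding isolated nodes and restart.

**Related Work:** Offline, Klein and Ravi [20] gave an $O(\log h)$ approximation for node-weighted Steiner trees. The same ratio for NSS-BB, and the first poly-logarithmic ratio for NMC-BB, are from [10]. The latter was improved to $O(\log^4h)$ in [11], and to $O(\log^3n)$ for polynomial demands in [22]. Recently Gholami and Hajiaghayi [13] obtained the tight ratio $O(\log h)$.

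Online algorithms for uniform edge costs appear in [3, 14]. For non-uniform edge costs, Meyerson [24] gave an $O(\log^4n)$ ratio for one sink. Chakrabarty, Ene, Krishnaswamy and Panigrahi [9] reduced many sinks to one by an online version of junction trees, and Nagarajan and Shen [25] lowered the loss in this reduction. For node weights, [9] obtains ratio $O(h^\varepsilon\,\mathrm{polylog}\,n)$ in time $n^{O(1/\varepsilon)}$. The bounds of [9] are for unit demands, and otherwise lose the logarithm of the largest demand.

When all lengths are zero the problem is online node-weighted Steiner forest. After the work of [26, 15, 16], Borst, Eliáš and Venzin [7] reached the ratio $O(\log n\log h)$, which matches Korman's lower bound for set cover [21]. The rent-or-buy case is studied in [8]. Theorem 3.1 extends the ratio of [7] to buy-at-bulk with polynomial demands.

**Techniques:** Each pair tries a few length bounds, spending a limited budget on each. For a given bound, it climbs through centers at geometrically growing cost levels. Such chains of centers are also the basis of the offline algorithm of [13]. That algorithm scans the pairs in order of length, which cannot be done online.

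For bounded demands we keep a separate network for each length bound and share the expensive nodes among them. Here we combine several known ideas: multiplicative updates [1], centers joined by a graph of large girth [2, 4, 6], a single covering instance with inflated prices for expensive nodes [7, 16], and randomized payment [23].

With arbitrary demands the number of length bounds is not poly-logarithmic, and each new pair may find all earlier routes too long. Three further ideas handle this.

1. Cheap centers are rounded online at a constant loss, for all length bounds together (Lemma 4.3).
2. For one sink, each center picks a single link that is meant to serve all future pairs. If the link proves much too long for a pair with a realistic length bound, we charge the mistake to a multiplicative update on a node of the optimum.
3. For many sinks, we build spanners to which any future center can be attached cheaply (Lemma 5.2). The proof uses sampling in the spirit of [19] and of stable lotteries [18].

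**Organization:** Section 2 sets up the common tools. Section 3 treats bounded demands, Section 4 the single-sink problem, and Section 5 the general problem. The proof of Lemma 4.3 is in Appendix A.

## 2 Preliminaries

Logarithms are in base 2, and inside asymptotic bounds they are read as at least 1. We allow exact sampling of uniform and Poisson variables. To *buy* a walk is to pay for its nodes.

Attach to each node a leaf of zero cost and length, and use these leaves as the terminals. Give each edge $uv$ the length $(\ell_u+\ell_v)/2$. From now on $\ell(W)$ is the total edge length of a walk $W$; between terminals this equals the node length.

The *inner cost* $c^\circ(W)$ is the cost of the nodes of $W$ other than the first and last, counted with multiplicity. Joining two walks at $v$ adds at most $c_v$ to the sum of their inner costs.

For nodes $u,v$ and $R>0$, we can compute in polynomial time a value $\lambda_R(u,v)\in[0,\infty]$, symmetric in $u$ and $v$, with two properties:

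- every $u$–$v$ walk of inner cost at most $R$ has length at least $\lambda_R(u,v)$;
- if the value is finite, we also get a $u$–$v$ path $p_R(u,v)$ of length $\lambda_R(u,v)$ and inner cost at most $2R$.

To do so, round costs down to multiples of $R/n$ and find a shortest path of rounded inner cost at most $R$ by dynamic programming (cf. [17]). These paths always refer to the original costs, whatever has been bought.

**Scaling.** We first design each algorithm for a known bound $H\ge h$ with $4\le H\le n^{O(1)}$. Let $\beta_i=\min_P\big(c(P)+\delta_i\ell(P)\big)$ be the cost of serving pair $i$ alone. Pairs with $\beta_i=0$ are served for free and ignored.

Split the sequence into epochs, and restart in each. If the first pair of epoch $a$ has $\beta_i=\Lambda_a$, the next epoch begins at the first pair with $\beta_i>H\Lambda_a$. The optimum of epoch $a$ is at most $H^2\Lambda_a$, which is less than $\Lambda_{a+2}$ if that epoch exists. The $\Lambda_a$ grow geometrically and are at most $\mathrm{OPT}$. So the optima of all epochs sum to at most $4\,\mathrm{OPT}$.

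It is therefore enough to treat one epoch. After scaling $c$ and $\ell$ we may assume
$$H\le \mathrm{OPT}\le H^3,\qquad \beta_i\le H^2 .$$
Delete the nodes of cost more than $H^3$. Fix optimal paths $P_i^*$, and let $V^*$ be their node set. Put $m=\lceil\log H\rceil$, so that $2\le m=O(\log n)$. For each *level* $j=0,\dots,m$ put $R_j=32^j$. Then $H^3\le R_m\le32H^5$.

**Probes.** Fix an integer $\Gamma\ge2$. Pair $i$ issues a *probe* $(i,L)$ for each integer power $L$ of $\Gamma$, from the largest with $\delta_iL\le1$ to the smallest with $\delta_iL\ge H^2$. These are $O(m)$ probes. All of them are processed, whatever happens to the others.

We call $L$ the *class* of the probe and $m^2\delta_iL$ its *budget*. Its *height* is the least level $J$ with $\lambda_{R_J}(s_i,t_i)\le L$. A probe with no height is rejected at once.

A probe is *valid* if $\ell(P_i^*)\le L$; this notion is used only in the analysis. Every valid probe has a height. Summing a geometric series for each pair gives
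$$\text{total budget of the invalid probes}\ \le\ 2m^2\,\mathrm{OPT}.\tag{1}$$
To *serve* a probe with stretch $\sigma\ge1$ is to provide a bought $s_i$–$t_i$ walk of length at most $\sigma L$.

**Lemma 2.1** *Suppose that every probe is either served with stretch $\sigma$ or rejected. Let $C$ be the cost of the bought nodes and $\Pi$ the total budget of the rejected probes. Then the pairs can be routed online at total cost at most $C+\sigma\,\mathrm{OPT}+\sigma\Gamma\Pi/m^2$.*

**Proof.** Route pair $i$ on a path contained in the walk of its smallest served class $L$. This costs at most $\sigma\delta_iL$. If $L$ is the smallest class of the pair, this is at most $\sigma$, and there are at most $H\le\mathrm{OPT}$ pairs. Otherwise it is $\sigma\Gamma/m^2$ times the budget of the rejected probe $(i,L/\Gamma)$. If no probe is served, serve the pair alone. The cost $\beta_i\le H^2$ is at most $1/m^2$ times the budget of its largest probe. □

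For a terminal $u$ define the ball
$$B_j(u,L)=\{v:\lambda_{2R_j}(u,v)\le2L\}.$$
When $j,u,L$ are clear, $B^-$ denotes the nodes of this ball with $c_v\le R_j$, and $B^+$ the others.

**Lemma 2.2** *For each level $j$ there is a set $X_j\subseteq V^*$ with $R_j|X_j|\le\mathrm{OPT}$ and the following property. If $(i,L)$ is a valid probe of height greater than $j$ and $u\in\{s_i,t_i\}$, then some walk from $u$ to $X_j$ has inner cost at most $2R_j$ and length at most $2L$. In particular, $X_j$ meets $B_j(u,L)$.*

**Proof.** For such a probe $c(P_i^*)>R_j$. For each optimal path of cost more than $R_j$ and each of its ends, take the minimal initial segment of cost at least $R_j$. Call its last node its *tip*. The other nodes of the segment cost less than $R_j$ in total.

Scan the segments in non-decreasing order of $\ell(P_i^*)$. Keep a segment if it is node-disjoint from those kept so far, and let $X_j$ be the tips of the kept segments. Disjointness gives $R_j|X_j|\le c(V^*)$.

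The segment of $P_i^*$ at $u$ meets a kept segment, possibly itself, that was scanned no later. Both have length at most $L$. Follow the first to a common node, and then the second to its tip. This walk has the required length and inner cost. □

**Weight systems.** We use the multiplicative update of [1] in the following form. A *weight system* has prices $\kappa_v$ and weights $x_v$, initially zero. A set $S$ with $x(S)<1$ may be *boosted* by an amount $\alpha>0$ that is at most every price in $S$. The boost adds $(\alpha/\kappa_v)(x_v+1/n)$ to $x_v$ for each $v\in S$.

**Lemma 2.3** *(a) $\sum_v\kappa_vx_v$ is at most twice the total amount of all boosts. (b) The boosts whose set contains $v$ have total amount at most $\kappa_v\log(2n+2)$.*

**Proof.** A boost raises $\sum_v\kappa_vx_v$ by $\alpha(x(S)+|S|/n)\le2\alpha$. For $v\in S$ it multiplies $x_v+1/n$ by $1+\alpha/\kappa_v\ge2^{\alpha/\kappa_v}$. This quantity starts at $1/n$ and never exceeds $2+2/n$. □

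To *mark at rate $g$* means that each increase of $x_v$ by $\varepsilon$ gives $v$ an independent Poisson number of marks, with mean $g\varepsilon$. In all our uses, the boosts of a system do not depend on its own marks. So, given the boosts, the number of marks in a set $S$ at a given time is Poisson with mean $g\,x(S)$.

We also need a form of the standard girth bound. For $N\ge2$ put $\gamma(N)=2\lceil\log N\rceil+1$.

**Lemma 2.4** *Suppose a simple graph has a vertex cover of size at most $N$ and no cycle with at most $\gamma(N)+1$ edges. Then each subgraph has at most twice as many edges as vertices.*

**Proof.** Otherwise, repeatedly deleting vertices of degree at most 2 leaves a subgraph of minimum degree at least 3. Put $k=\lceil\log N\rceil$. The non-backtracking walks with at most $k+1$ edges from one of its vertices all end at different vertices. So there are $3\cdot2^{k-1}>N$ disjoint edges between depths $k$ and $k+1$, a contradiction. □

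## 3 Online Algorithm for Bounded Demands

Recall that $D$ is the total demand and that every demand is at least 1. This section proves the following.

**Theorem 3.1** *There is a randomized polynomial-time $O(\log n\log D)$-competitive algorithm for online NMC-BB.*

Assume for now that a bound $\Delta\ge\max\{D,4\}$ is known. Take $H=\min\{\Delta,n^2\}$, $\Gamma=2$ and $g=64\lceil\log\Delta\rceil$. All classes lie between $1/(2\Delta)$ and $2H^2$, so there are at most $g$ of them.

**Overview of the algorithm:** One weight system, with prices $gc_v$, is shared by all classes and levels. It is marked at rate $g$, and every marked node is bought.

For each class $L$ and level $j$ we keep a set $T(L,j)$ of terminals. The set $T(L,0)$ consists of the ends of all probes of class $L$. A probe of height $J$ seeks, for each end $u$, representatives $\mathrm{rep}_j(u)\in T(L,j)$ for $0\le j\le J$, where $\mathrm{rep}_0(u)=u$. A terminal that joins $T(L,j+1)$ *claims* some nodes of its ball for $(L,j)$, and later terminals reach it through those nodes. Figure 1 gives the details.

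> **Procedure Represent**, for a probe $(i,L)$ of height $J$.
>
> The probe has a wallet containing its budget. For each $u\in\{s_i,t_i\}$ and $j=0,\dots,J-1$, consider $B_j(u,L)$.
>
> 1. Suppose $x(B^+)\ge1$. If a node of $B^+$ is claimed for $(L,j)$, let $\mathrm{rep}_{j+1}(u)$ be its claimant. Otherwise make a *free join*: add $u$ to $T(L,j+1)$, and let it claim the currently marked nodes of $B^+$.
> 2. Suppose $x(B^+)<1$. If a node of $B^-$ is claimed for $(L,j)$, let $\mathrm{rep}_{j+1}(u)$ be its claimant. Otherwise withdraw $R_j$ and make a *paid join*: add $u$ to $T(L,j+1)$, let it claim $B^-$, and boost $B^+$ by $R_j$.
>
> After a join, $\mathrm{rep}_{j+1}(u)=u$.
>
> If a withdrawal is due and the wallet holds only $w<R_j$, withdraw $w$ and make the paid join with probability $w/R_j$. In either outcome, reject the probe.

*Figure 1: Finding representatives.*

The *value* of a join made in step $(u,j)$ is $R_j$. For fixed $j$, free and paid joins claim disjoint kinds of nodes. Hence the paid joins, the boosts and the rejections do not depend on the marks.

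**Lemma 3.2** *The total value $Y$ of the paid joins and the total budget $\Pi$ of the rejected probes both have expectation $O(g\log n)\,\mathrm{OPT}$.*

**Proof.** Each withdrawal equals the expected value of the join it pays for. By (1), invalid probes contribute at most $2m^2\,\mathrm{OPT}$ to $\mathbb EY$.

In a paid join of a valid probe, the ball contains some $v\in X_j$. If $v\in B^-$, then $v$ becomes claimed, so this happens at most once for each $(L,j,v)$. These joins have total value at most $g\sum_{j<m}R_j|X_j|\le gm\,\mathrm{OPT}$. If $v\in B^+$, then $v$ is in the boosted set. By Lemma 2.3(b), these joins have total value at most $g\,c(V^*)\log(2n+2)$. This bounds $\mathbb EY$.

A rejected probe is invalid or has withdrawn its whole budget. Hence $\mathbb E\Pi\le\mathbb EY+2m^2\,\mathrm{OPT}$. □

**Lemma 3.3** *The cost of the marked nodes and the sum $\sum_{L,j}R_j|T(L,j)|$ both have expectation $O(g\log n)\,\mathrm{OPT}$.*

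**Proof.** Let $k_v$ be the final number of marks of $v$, and let $M=\sum_vc_vk_v$. By Lemma 2.3(a), $\mathbb EM\le2\,\mathbb EY$. This proves the first claim.

The sets $T(L,0)$ contribute $O(mH)=O(m)\,\mathrm{OPT}$ to the sum. The other sets contribute at most 32 times the value of all joins. It remains to bound the free joins.

Call an execution of Step 1 *bad* if $B^+$ has fewer than $g/2$ marks. By the Chernoff bound this has probability at most $e^{-g/8}\le H^{-8}$. There are $O(m^2H)$ steps, each of value $O(H^5)$. So bad steps contribute $O(1)$ in expectation.

For fixed $(L,j)$, the other free joins claim disjoint sets of nodes. Each set carries at least $g/2$ marks, and each of its nodes costs more than $R_j$. Their total value in one class is therefore at most
$$\frac2g\sum_vk_v\sum_{j:R_j<c_v}R_j\le\frac{4M}g .$$
Summing over the at most $g$ classes gives at most $4M$. □

**Proof of Theorem 3.1.** Consider a probe that is not rejected. Either $u=\mathrm{rep}_{j+1}(u)$, or the two are joined by two paths $p_{2R_j}$ that meet at a claimed node. That node is already bought or costs at most $R_j$. So the connecting walk has length at most $4L$ and can be bought for at most $9R_j$.

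Now consider the chain
$$\mathrm{rep}_0(s_i),\dots,\mathrm{rep}_J(s_i),\ \mathrm{rep}_J(t_i),\dots,\mathrm{rep}_0(t_i).$$
Assign level $k$ to the hop between $\mathrm{rep}_{k-1}(u)$ and $\mathrm{rep}_k(u)$, and realize it by a walk through $u$. Assign level $J$ to the middle hop, and realize it through $p_{R_J}(s_i,t_i)$. A hop of level $k$ then has length at most $9L$ and can be bought for at most $3R_k$.

For each $(L,k)$, maintain a graph on $T(L,k-1)\cup T(L,k)$, where $T(L,-1)=\emptyset$. If the ends of a hop of level $k$ are not joined in this graph by at most $\gamma(2H)$ edges, add the hop as an edge and buy its walk. The probe is then served with stretch $9(2m+1)\gamma(2H)=O(m^2)$.

These graphs have no cycle with at most $\gamma(2H)+1$ edges. By Lemma 2.4, all their walks together cost $O(\sum_{L,k}R_k|T(L,k)|)$. Lemmas 2.1, 3.2 and 3.3 now give expected cost $O(\log n\log\Delta)\,\mathrm{OPT}$.

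Finally, start with $\Delta=4$. Whenever the total demand so far exceeds $\Delta$, square $\Delta$ as often as needed and restart. The values of $\log\Delta$ sum to $O(\log D)$. □

## 4 Online Node-Weighted Single-Sink Buy-at-Bulk

In online NSS-BB every pair has the form $s_ir$, and the demands are unrestricted.

**Theorem 4.1** *There is a randomized polynomial-time $O(\log n\log h)$-competitive algorithm for online NSS-BB.*

Korman [21] proved that, unless $NP\subseteq BPP$, every randomized polynomial-time algorithm for online set cover has ratio $\Omega(\log n\log h)$. Here the size $n$ of the set system and the number $h$ of arriving elements are polynomially related. Set cover is a special case of NSS-BB with unit demands and zero lengths: join each set to its elements and to the root [20, 7]. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.2** *Assume $NP\not\subseteq BPP$. For polynomially related $n$ and $h$, the best ratio of a randomized polynomial-time algorithm is $\Theta(\log n\log h)$, both for online NSS-BB and for online NMC-BB with $D\le h^{O(1)}$.*

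We can no longer afford separate representatives for each class. A *center* is a pair $y=(v,j)$ with $0\le j\le m$ and $c_v\le R_j$. Its *size* is $R(y)=R_j$. The next lemma supplies centers for all classes at once. It holds for any $\Gamma$ and does not assume a common sink. Its proof is in Appendix A.

**Lemma 4.3** *There is a randomized polynomial-time online procedure that accepts or rejects each probe. For an accepted probe $(i,L)$ of height $J$, each $u\in\{s_i,t_i\}$ and each $j<J$, it returns*

- *a center $z_j(u)=(w,k)$ with $k>j$, called a* station, *and*
- *a $u$–$w$ path of length at most $6L$ and inner cost at most $26R_j$, called a* leg.

*The total budget of the rejected probes and the expected total size of the distinct stations are $O(m\log n)\,\mathrm{OPT}$.*

**Overview of the algorithm for NSS-BB:** Take $\Gamma=m$. An accepted probe moves up through centers and then goes to the root. We can afford only a constant number of links out of each center.

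Each center has a *default link*, which is used by the classes for which it is very short. A constant number of further classes get links of their own. The remaining classes find the default link much too long, and must pay to raise the center by one level.

As a probe moves, it drifts away from its source, and links built through that source would grow longer at every level. We therefore let the probe carry an *anchor*: an index $a$ such that $(a,L)$ is an accepted probe of the same class. It also carries a *tether*, which is a short walk from $s_a$ to its current node. New links are built through the anchor.

To choose default links, each level $j<m$ has a weight system with prices $1280(R_j+c_v)$, marked at rate 5. Let $\mathrm{up}_j(w)=(w,k)$, where $k$ is the least level above $j$ with $c_w\le R_k$. Its size is at most $32(R_j+c_w)$. A center $y=(v,j)$ is *prepared* at most once, using the system of level $j$, as follows.

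1. Let $\rho(y)$ be the least finite $\rho$ such that $\{w:\lambda_{3R_j}(v,w)\le\rho\}$ has weight at least 1. If there is none, put $\rho(y)=\infty$.
2. Suppose $\rho(y)$ is finite. If this set contains a marked node $w$, the default link of $y$ is $p_{3R_j}(v,w)$ and leads to $\mathrm{up}_j(w)$. Otherwise $y$ is *unlucky*; its default link is the trivial walk and leads to $(v,j+1)$.
3. Boost $S_y=\{w:\lambda_{3R_j}(v,w)<\rho(y)\}$ by $R_j$. This set has weight less than 1 by the choice of $\rho(y)$.

The value $\rho(y)$ and the default link never change afterwards. Each center also has an account, initially empty.

> **Procedure Climb**, for an accepted probe $(i,L)$.
>
> Start at $(s_i,0)$ with anchor $a=i$, a trivial tether $Q$, and a fresh wallet containing the budget.
>
> While the level $j$ of the current center $y=(v,j)$ is below the heights of both $(i,L)$ and $(a,L)$, prepare $y$ if necessary and apply one of these cases.
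>
> - **Short:** $\rho(y)\le L/m$. Follow the default link, and append it to $Q$.
> - **Medium:** $L/m<\rho(y)\le13mL$. If $y$ has no link of class $L$, create one. It consists of $Q$ reversed, followed by the leg of $(a,L)$ to $z_j(s_a)$, and it leads to that station. Record $a$ and the leg with it. Now follow the link of class $L$, new or old, and take its recorded index and leg as the anchor and tether.
> - **Long:** $\rho(y)>13mL$. Move money from the wallet to the account of $y$ until the account holds $R_j$ or the wallet is empty. If the account holds $R_j$, move to $(v,j+1)$. Otherwise reject the probe.
>
> When the loop ends at $(v,j)$, follow the *exit path* $p_{3R_j}(v,r)$. Every walk that is followed is bought.

*Figure 2: The algorithm for online NSS-BB.*

**Lemma 4.4** *When a probe of class $L$ is at level $j$, the walk $W$ it has travelled and its tether $Q$ satisfy*
$$c^\circ(W)\le R_j,\qquad c^\circ(Q)\le R_j,\qquad \ell(W)\le13jL,\qquad \ell(Q)\le(6+j/m)L .$$
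*Every probe that is not rejected is served with stretch $27m$.*

**Proof.** We use induction over all moves of all probes. Each move raises the level.

A default link followed from level $j$ has inner cost at most $6R_j$ and length at most $L/m$. A link of class $L$ was created at the same level by a probe of the same class. So it has inner cost at most $R_j+26R_j$ and length at most $7L+6L$. The current node costs at most $R_j$. Hence after the move $c^\circ(W)\le29R_j\le R_{j+1}$, and $\ell(W)$ has grown by at most $13L$.

The tether is extended by a default link, replaced by a leg, or left unchanged. Its bounds are preserved in each case.

Suppose the loop ends at $(v,j)$. Then one of $(i,L)$ and $(a,L)$ has height $J\le j$. Go back along $W$ or $Q$ to its source, and then along $p_{R_J}$ to $r$. This walk has inner cost at most $3R_j$ and length at most $14mL$. So the exit path exists and has length at most $14mL$. □

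**Lemma 4.5** *The centers whose accounts become full have total size $O(m\log n)\,\mathrm{OPT}$.*

**Proof.** By (1), the centers filled by invalid probes alone have total size at most $2m^2\,\mathrm{OPT}$.

Suppose a valid probe $(i,L)$ meets the long case at $y=(v,j)$. Its height exceeds $j$. Join its walk $W$, reversed, to the walk from $s_i$ to a node $w\in X_j$ given by Lemma 2.2. The result has inner cost at most $3R_j$. Since $j<m$,
$$\lambda_{3R_j}(v,w)\le13jL+2L\le13mL<\rho(y).$$
Thus $w\in S_y$. In other words, $w$ was boosted when $y$ was prepared, which may have been long before this probe arrived. By Lemma 2.3(b), such centers have total size at most
$$\sum_{j<m}\sum_{w\in X_j}1280(R_j+c_w)\log(2n+2)=O(m\log n)\,\mathrm{OPT}.\qquad\square$$

**Lemma 4.6** *The total size $U$ of the distinct visited centers satisfies $\mathbb EU=O(m\log n)\,\mathrm{OPT}$.*

**Proof.** A visited center is a starting center, a station, the successor $(v,j+1)$ of a center with a full account, or the end of a default link. By Lemmas 4.3 and 4.5, the first three kinds have expected total size $O(m\log n)\,\mathrm{OPT}$.

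Let $U_j$ be the total size of the prepared centers of level $j$. Condition on the random choices of Lemma 4.3 and on the marks of the levels below $j$. Probes only move up, and all probes are issued regardless of earlier outcomes. So the sequence of preparations and boosts at level $j$ is now fixed, and it is independent of the marks of level $j$.

Each prepared center is therefore unlucky with probability at most $e^{-5}$. The ends of the resulting default links have expected total size at most $32e^{-5}U_j\le U_j/4$.

The other default links from level $j$ end at centers $\mathrm{up}_j(w)$ with $w$ marked. By Lemma 2.3(a), these have expected total size at most
$$\sum_w32(R_j+c_w)\cdot5x_w\le\frac{160}{1280}\cdot2U_j=\frac{U_j}4 .$$
Hence $\mathbb EU\le O(m\log n)\,\mathrm{OPT}+\mathbb EU/2$. There are finitely many centers, so $\mathbb EU$ is finite and the lemma follows. □

**Proof of Theorem 4.1.** The medium classes of a center $y$ lie in the interval $[\rho(y)/(13m),\,m\rho(y))$. Since $13m^2<m^6$, there are at most six of them. So a visited center accounts for its own node, one default link, one exit path and at most six class links. Each of these walks has inner cost $O(R(y))$, and the total purchase is $O(U)$.

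A probe rejected by Climb has deposited its whole budget, and the accounts hold at most $U$ in total. Apply Lemma 2.1 with $\sigma=27m$ and $\Gamma=m$. By Lemmas 4.3 and 4.6, the expected cost is $O(\log n\log H)\,\mathrm{OPT}$.

Finally, start with $H=4$. Square $H$ and restart whenever the number of pairs so far exceeds it. The values of $\log H$ sum to $O(\log h)$. □

## 5 Online Node-Weighted Multicommodity Buy-at-Bulk

We now allow both arbitrary pairs and arbitrary demands.

**Theorem 5.1** *There is a randomized $O(\log n\cdot\min\{\log D,\log^2h\})$-competitive algorithm for online NMC-BB that runs in expected polynomial time.*

**Overview of the algorithm:** We connect the stations of Lemma 4.3 by one spanner that serves all classes. The greedy rule of Section 3 no longer keeps the spanner sparse, because links may appear in decreasing order of length. Instead we group the centers into blocks. The spanner of each block is built so that any center, including one not yet seen, can be attached to it cheaply.

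### 5.1 Two Spanner Lemmas

Let $y$ and $z$ be centers at nodes $v$ and $w$, and put $P=\min\{R(y),R(z)\}$. In this section, the *link* $yz$ is the path $p_{27P}(v,w)$, if it exists. Its *price* is $P$ and its length is denoted $\lambda(y,z)$. Its inner cost is at most $54P$. For a set $A$ of centers, $R(A)$ denotes its total size.

**Lemma 5.2** *Let $A$ be a non-empty set of at most $N$ centers, where $N\ge2$, and let $\gamma=\gamma(N)$. In expected time polynomial in $N$ and the input size, we can randomly choose a set $Z$ of centers, a set $F$ of links between $Z$ and $A$, and for every center $z$ a set $C_z$ of links from $z$ to $A$, such that:*

1. *$R(Z)\le3R(A)$ and $\mathrm{price}(F)\le12R(A)$;*
2. *$\mathbb E\,\mathrm{price}(C_z)\le27R(z)$ for every center $z$;*
3. *for every link $zy$ with $y\in A$, the set $F\cup C_z$ contains a $z$–$y$ walk of length at most $\gamma^2\lambda(z,y)$.*

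**Proof.** Let $\mathcal U$ be the set of all centers, regarded as a copy disjoint from $A$. For $Z\subseteq\mathcal U$, let $K(Z)$ be the bipartite graph of all links between $Z$ and $A$. Fix an order of the links by non-decreasing length, and define two greedy constructions.

- $F(Z)$: scan $K(Z)$ in order. Keep a link unless its ends are joined by at most $\gamma$ links already kept.
- $C_z(Z)$: scan the links at $z$ in order. Keep a link unless its ends are joined by at most $\gamma$ earlier links, each of which is already kept or belongs to $K(Z\setminus\{z\})$.

Note that $C_z(Z)$ depends only on $Z\setminus\{z\}$. We will output $F=F(Z)$ for a suitable $Z$, with $C_z=\emptyset$ for $z\in Z$ and $C_z=C_z(Z)$ otherwise.

Property 3 holds for every $Z$. For $z\in Z$ it is immediate. For $z\notin Z$, the link $zy$ is spanned by at most $\gamma$ links of $C_z\cup K(Z)$, none longer than it. Each of those in $K(Z)$ is spanned in the same way by $F$.

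Neither $F(Z)$ nor $\bigcup_{z\in Z}C_z(Z)$ has a cycle with at most $\gamma+1$ links, since the last link of such a cycle would not have been kept. The set $A$ is a vertex cover of both graphs. A link of price $R_j$ joins two centers of size at least $R_j$, so by Lemma 2.4 there are at most twice as many such links as such centers. Summing over $j$, each of the two graphs has total price at most
$$3\big(R(A)+R(Z)\big).\tag{2}$$

Put $f_z(Z)=\mathrm{price}(C_z(Z))/R(z)$ for $z\notin Z$, and $f_z(Z)=0$ for $z\in Z$. Then $0\le f_z\le N$. We claim that for every probability distribution $\mu$ on $\mathcal U$ we can find $Z$ with
$$R(Z)\le3R(A)\quad\text{and}\quad\sum_z\mu_zf_z(Z)\le18.\tag{3}$$

Include each $z$ independently with probability $\theta_z=\min\{1,\mu_zR(A)/R(z)\}$. Then $\mathbb ER(Z)\le R(A)$. If $\theta_z=1$ then $f_z=0$. Otherwise, since $C_z(Z)$ is independent of the event $z\in Z$,
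$$\mu_z\,\mathbb Ef_z\le\frac{\theta_z\,\mathbb E\,\mathrm{price}(C_z(Z))}{R(A)}=\frac{\mathbb E\big[\mathbf 1_{z\in Z}\,\mathrm{price}(C_z(Z))\big]}{R(A)} .$$
By (2), these terms sum to at most 6. By Markov's inequality, (3) holds with probability at least $1/3$. We sample until it does.

To remove the averaging over $\mu$ we use multiplicative weights [12]. Give each $z$ weight 1, and run $\tau=\lceil N\log|\mathcal U|\rceil$ rounds. In round $t$, find $Z_t$ satisfying (3) for the normalized weights, and multiply the weight of each $z$ by $1+f_z(Z_t)/N$. Comparing the weight of $z$ with the total weight gives
$$2^{\sum_tf_z(Z_t)/N}\le|\mathcal U|(1+18/N)^\tau\le2^{27\tau/N}.$$
Output $Z=Z_t$ for a uniformly random $t$. The last inequality is Property 2. Property 1 follows from (2) and (3). □

**Lemma 5.3** *Suppose a fixed sequence of at most $N$ distinct centers arrives online. We can buy nodes so that, at all times, the ends of every link $yz$ between arrived centers are joined by a bought walk of length at most $\gamma(N)^2\lambda(y,z)$. The expected cost is $O(\log N)$ times the total size of the centers.*

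**Proof.** We use the logarithmic method of Bentley and Saxe [5]. Number the centers by arrival. A *block* consists of the centers with numbers in an interval $(k2^b,(k+1)2^b]$, for integers $k,b\ge0$. When a block $A$ is complete, apply Lemma 5.2 and buy $Z$ and $F$. Each center is in $O(\log N)$ complete blocks, so this cost is within the bound.

When a center $z$ arrives, the earlier centers are partitioned into $O(\log N)$ complete blocks. Buy the node of $z$, and the set $C_z$ of each of these blocks. The expected cost is $O(\log N)R(z)$, and Property 3 gives the required walks. □

### 5.2 The Algorithm for Arbitrary Demands

**Proof of Theorem 5.1.** Take $\Gamma=2$ and run the procedure of Lemma 4.3. For an accepted probe $(i,L)$ of height $J$, put $z_{-1}(u)=(u,0)$ with a trivial leg, and consider the chain
$$z_{-1}(s_i),\dots,z_{J-1}(s_i),\ z_{J-1}(t_i),\dots,z_{-1}(t_i).$$

The centers $z_{j-1}(u)$ and $z_j(u)$ have size at least $R_j$. Their legs form a walk of inner cost at most $27R_j$ and length at most $12L$. The two middle centers have size at least $R_J$. Their legs and $p_{R_J}(s_i,t_i)$ form a walk of inner cost at most $4R_J$ and length at most $13L$. So consecutive centers of the chain are equal or have a link of length at most $13L$.

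Feed the new centers of each chain to Lemma 5.3, with $N=O(m^2H)$. This sequence is independent of the random choices in that lemma, and its expected total size is $O(m\log n)\,\mathrm{OPT}$. The expected purchase is therefore $O(m^2\log n)\,\mathrm{OPT}$. Every accepted probe is served with stretch $13(2m+1)\gamma(N)^2=O(m^3)$. By Lemmas 2.1 and 4.3, the expected total cost is $O(\log n\log^2H)\,\mathrm{OPT}$.

It remains to combine this algorithm with that of Section 3, without knowing $h$ or $D$. Use stages $q=4,16,64,\dots$. In stage $q$, first run the algorithm of Section 3 with $\Delta=2^q$, as long as the total demand so far is at most $\Delta$. Then run the present algorithm with $H=\min\{2^{\sqrt q},n^2\}$, as long as the number of pairs so far is at most $H$.

Stage $q$ has expected cost $O(q\log n)\,\mathrm{OPT}$, and it is left only if $q<\min\{\log D,\log^2h\}$. Summing over the stages proves the theorem. □

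## A Omitted Proofs

**Proof of Lemma 4.3.** The procedure has its own weight systems, separate from those of Procedure Climb. For each $j<m$ there is a system $x^j$ with all prices equal to $R_j$. One more system $x^+$ has prices $gc_v$, where $g=8m$.

A probe of height $J$ receives a wallet containing its budget. For each end $u$ and each $j<J$, it performs the following *step* on the ball $B_j(u,L)$.

> While $x^j(B^-)<1$ and $x^+(B^+)<1$: if the wallet is empty, reject the probe. Otherwise withdraw $\alpha=\min\{R_j,\text{wallet}\}$, boost $B^-$ by $\alpha$ in $x^j$, and boost $B^+$ by $\alpha$ in $x^+$.
>
> When the loop ends, choose $z_j(u)$ as described below.

The probe is accepted if it completes all its steps. Since $u\in B^-$, Lemma 2.3(b) shows that the loop has $O(\log n)$ iterations. The steps, boosts and rejections are determined by the input alone.

Let $Y$ be the total amount withdrawn. Each withdrawal by a valid probe boosts a node of $X_j$ in one of the two systems. By (1) and Lemma 2.3(b),
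$$Y\le2m^2\,\mathrm{OPT}+\Big(\sum_{j<m}R_j|X_j|+g\,c(V^*)\Big)\log(2n+2)=O(m\log n)\,\mathrm{OPT}.$$
A rejected probe is invalid or has withdrawn its whole budget, so the rejected budgets obey the same bound. It remains to choose stations of expected total size $O(Y+1)$.

**Case 1: the loop ends with $x^+(B^+)\ge1$.** The system $x^+$ is marked at rate $g$. If $B^+$ has a marked node $w$, take the station $(w,k)$, where $k$ is least with $c_w\le R_k$, and the leg $p_{2R_j}(u,w)$. Then $k>j$ and $R_k\le32c_w$. By Lemma 2.3(a), these stations have expected total size at most $32\sum_wgc_wx^+_w\le64Y$.

If $B^+$ has no marked node, take the station $(u,j+1)$ with a trivial leg. This has probability at most $e^{-g}\le H^{-8}$. There are $O(m^2H)$ steps and all sizes are $O(H^5)$, so these stations contribute $O(1)$ in expectation.

**Case 2: the loop ends with $x^+(B^+)<1$ and $x^j(B^-)\ge1$.** Fix $j$ and write $R=R_j$. Lay out the increments of the weights $x^j_v$, in chronological order, as consecutive intervals of the half-line. In the end they fill an interval $[0,I_j)$, where $I_j$ is the final total weight of $x^j$. Label each point with the node whose increment contains it. All labels cost at most $R$.

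Run a Poisson process of rate 1 on the intervals as they are created, and declare the labels of its points *open*. If some open node $w$ has $\lambda_{13R}(u,w)\le6L$, take the station $(w,j+1)$ and the leg $p_{13R}(u,w)$.

Otherwise the step is a *miss*. The existing points with labels in $B^-$ have measure at least 1. Call their leftmost portion of measure $1/2$ the *old part* of the step, and the rest its *young part*. Pick a uniformly random point of the old part and open its label $w$. Take the station $(w,j+1)$ and the leg $p_{2R}(u,w)$.

In all cases the leg has length at most $6L$ and inner cost at most $26R_j$.

**Claim A.1** *For each $\omega\in[0,I_j)$, the expected number of misses whose young part contains $\omega$ is at most 4.*

**Proof.** Let $v$ be the label of $\omega$. For $\xi<\omega$, let $d(\xi)\in[0,\infty]$ be the least length of a walk of inner cost at most $8R$ from $v$ to the label of $\xi$. Call a miss *relevant* if its young part contains $\omega$. At a relevant miss with terminal $u$ and class $L$, two facts hold.

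(i) Every point $\xi$ of the old part has $\xi<\omega$ and $d(\xi)\le4L$. Indeed, $v$ and the label of $\xi$ both lie in $B_j(u,L)$, and $c_u=0$.

(ii) No point $\xi<\omega$ with an open label has $d(\xi)\le4L$. Otherwise a walk from $u$ through $v$ to that label would have inner cost at most $4R+R+8R=13R$ and length at most $6L$, and the step would not be a miss.

Let $d^*$ be the minimum of $d$ over the Poisson points left of $\omega$ and the points picked in the relevant misses so far, with $d^*=\infty$ if there are none. Let $\Phi$ be the measure of $\{\xi<\omega:d(\xi)<d^*\}$.

Order $[0,\omega)$ by the value of $d$; this order does not depend on any random choice. The initial value of $\Phi$ exceeds $t$ only if the first $t$ units of measure contain no Poisson point. This has probability at most $e^{-t}$, so initially $\mathbb E\Phi\le1$.

At a relevant miss, all Poisson points left of $\omega$ have been revealed, so $d^*>4L$ by (ii). By (i), the whole old part is then counted in $\Phi$. Once the random point $\xi$ is picked, the points $\xi'$ of the old part with $d(\xi')\ge d(\xi)$ are no longer counted. By symmetry, their expected measure is at least half that of the old part.

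Thus each relevant miss lowers $\Phi$ by at least $1/4$ in expectation, conditioned on the past. Since $\Phi\ge0$, the claim follows. □

Every young part has measure at least $1/2$. Integrating Claim A.1 over $\omega$ shows that level $j$ has at most $8I_j$ misses in expectation. Counting the Poisson points too, it has at most $9I_j$ open nodes in expectation. By Lemma 2.3(a), $\sum_jR_jI_j\le2Y$. So the stations of Case 2 have expected total size at most $32\cdot9\cdot2Y=O(Y)$. □
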